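# Exact Rates and Limit Laws for Canonical-Correlation Change-Point Estimation in High-Dimensional Transformed Factor Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jia, Hu and Gao (2026) date a change in a transformed factor model by minimizing a ratio of squared canonical correlations. This paper asks how the white-noise coordinates of the panel affect their estimator. We hold the factors and the break fixed and let the dimension $p$ grow with the sample size $T$. In the Gaussian model, the error is not monotone in $p$. Up to $p\asymp T^{1/3}$ it has exact order $\sqrt{pT}$. Beyond that point, the signs of two explicit constants decide the outcome. If both are positive, the error has exact order $T/p$, so appending pure noise improves the estimator. If one is negative, the estimator misses the break by a deterministic multiple of $\sqrt{pT}$ and settles at a spectral phase-transition threshold. We obtain the limit law in each case, for dimensions up to $T^{1-\epsilon}$.

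**Keywords:** Change point; Canonical correlation analysis; Transformed factor model; Phase transition; Jacobi ensemble.

## 1 Introduction

Factor models describe the dynamics of a large panel through a few latent series. In the transformed factor model of Gao and Tsay (2019), which builds on Tiao and Tsay (1989), a linear transformation splits the panel into serially dependent factors and white noise. The number of factors then equals the number of nonzero canonical correlations between the present and the past.

Many methods are available for dating a change in the loadings. Bai et al. (2020) use least squares, and Duan et al. (2023) and Gurdogan and Menz (2026) use quasi-likelihood. These methods rely on pervasive factors. Liu and Zhang (2022) project autocovariance matrices onto estimated noise spaces. Jia et al. (2026) divide the first noise eigenvalue of each segment's canonical correlation matrix by its largest eigenvalue, and minimize the sum of the two ratios. For standardized data, their theorem states an error bound of order $p^{1/2}T^{3/4}$ when $p=o(T^{1/2})$, under mixing conditions. We know of no exact rate or limit law for this estimator.

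The numerator of their criterion is produced mainly by white-noise coordinates, which carry no information about the break. It is therefore natural to ask what happens when there are more of them. The existing bound suggests that they can only do harm.

Random matrix theory shows why the question is delicate. A weak signal does not separate from the noise spectrum until it crosses a threshold (Baik et al., 2005). This also happens for canonical correlations (Bao et al., 2019) and for lagged data (Li et al., 2017; Tieplova and Loubaton, 2021). Below the threshold, the top eigenvalue sticks to the top noise eigenvalue (Benaych-Georges et al., 2011). A misplaced split creates just such a weak signal, so the estimator depends on how an edge eigenvalue moves as observations are added. Dörnemann and Paul (2024) study this motion for spiked covariance eigenvalues, and Bao et al. (2025) study it at the edge of Wigner minors. Here it is needed for lagged canonical correlations at relative precision $o(1/p)$, well below the Tracy–Widom scale $p^{-2/3}$.

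We make three contributions. First, we find the exact rate and limit law when $p=O(T^{1/3})$. Second, we give a condition under which the error decreases in $p$ beyond that point. Third, we show that when the condition is reversed, the estimator locates the spectral threshold instead of the break. With the constants $D_1,D_2$ defined in (2.4), the results are as follows.

| Regime | Order of $\hat k-k_0$ | Limit |
|---|---|---|
| $p\ll T^{1/3}$ | $\sqrt{pT}$ | bounded law with mass $1/4$ at zero |
| $p\asymp T^{1/3}$ | $T^{2/3}$ | minimizer of a random potential plus Brownian motion |
| $p\gg T^{1/3}$, $\min_iD_i>0$ | $T/p$ | minimizer of Brownian motion with triangular drift |
| $p\gg T^{1/3}$, $\min_iD_i<0$ | $\sqrt{pT}$ | a nonzero constant |

The proofs use an idea of Bykhovskaya and Gorin (2022, 2023): replacing a cyclic shift by a Haar orthogonal matrix turns lagged canonical correlations into a Jacobi ensemble.

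Section 2 describes the model and the estimator, and Section 3 states the results. Section 4 works out an example, and Section 5 concludes. All proofs are in the Appendix.

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $\mathcal M(\cdot)$ is the column space. For real $u$ we write $u^+=\max(u,0)$ and $u^-=\max(-u,0)$. The symbol $\Rightarrow$ denotes convergence in distribution.

## 2 Methodology

### 2.1 Model framework

We use the standardized model (2.4) of Jia et al. (2026):
$$
\Sigma^{-1/2}y_t=L_1^{(i)}f_t^{(i)}+L_2^{(i)}\varepsilon_t^{(i)},\qquad i=1\text{ for }1\le t\le k_0,\quad i=2\text{ for }k_0<t\le T. \tag{2.1}
$$
Here $\Sigma$ is an arbitrary positive definite matrix, $(L_1^{(i)},L_2^{(i)})$ is a $p\times p$ orthogonal matrix, and $f_t^{(i)}\in\mathbb R^{r_i}$ with $r_i\ge1$. The factors and the noise have identity covariance, so the break affects only the dynamics. We take $k_0=\lfloor\tau_1T\rfloor$ with $0<\gamma_1<\tau_1<\gamma_2<1$, and put $\tau_2=1-\tau_1$.

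Let $z_t\in\mathbb R^q$ be orthonormal coordinates of $\Sigma^{-1/2}y_t$ in $\mathcal M(L_1^{(1)})+\mathcal M(L_1^{(2)})$. Let $e_t\in\mathbb R^{p-q}$ be its coordinates in the orthogonal complement. The series $e_t$ is white noise over the whole sample.

### 2.2 The change-point estimator

Fix $m\ge1$ and write $y_{t,m}=(y_{t-1}^\top,\dots,y_{t-m}^\top)^\top$, and likewise for other series. A candidate date $k$ defines the segments $\mathcal I_1(k)=\{m+1,\dots,k\}$ and $\mathcal I_2(k)=\{k+1,\dots,T\}$. Let $\hat\lambda_j^{(i)}(k)$ be the $j$-th largest squared sample canonical correlation between $y_t$ and $y_{t,m}$ over $t\in\mathcal I_i(k)$, with sample means removed. The estimator of Jia et al. (2026) is
$$
\hat k=\mathop{\arg\min}_{\lfloor\gamma_1T\rfloor\le k\le\lfloor\gamma_2T\rfloor}\hat G(k),\qquad \hat G(k)=\sum_{i=1}^2\frac{\hat\lambda^{(i)}_{r_i+1}(k)}{\hat\lambda^{(i)}_1(k)}. \tag{2.2}
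$$
The factor numbers are taken as known.

### 2.3 Effects of a misplaced split

In regime $i$, let $\Gamma_i=\operatorname{Cov}(z_t,z_{t,m})$ and $\Omega_i=\operatorname{Cov}(z_{t,m})$, and write $i'=3-i$. If a fraction $\beta$ of segment $i$ comes from the other regime, these matrices become
$$
\Gamma_i(\beta)=(1-\beta)\Gamma_i+\beta\Gamma_{i'},\qquad \Omega_i(\beta)=(1-\beta)\Omega_i+\beta\Omega_{i'}.
$$
The contamination has two effects.

The first is to create new canonical correlations. Let the columns of $A_i$ and $B_i$ be bases of $\ker\Gamma_i^\top$ and $\ker\Gamma_i$, with $A_i^\top A_i=I$ and $B_i^\top\Omega_iB_i=I$. Define $\Theta_i=A_i^\top\Gamma_{i'}B_i$ and
$$
b_i=\frac{m^{1/4}\tau_i^{1/2}}{\|\Theta_i\|},\qquad 
F_i(u)=\begin{pmatrix}I&-u^+\tau_i^{-1/2}\Theta_i\\ -u^+\tau_i^{-1/2}\Theta_i^\top&\sqrt m\,I\end{pmatrix}. \tag{2.3}
$$
The matrix $F_i(u)$ is positive definite exactly when $u<b_i$. As we shall see, about $b_i\sqrt{pT}$ foreign observations are needed before a new correlation leaves the noise spectrum.

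The second effect is to change the denominator in (2.2). Let $\lambda_i(\beta)$ be the largest eigenvalue of $\Gamma_i(\beta)\Omega_i(\beta)^{-1}\Gamma_i(\beta)^\top$, and put
$$
\lambda_i=\lambda_i(0),\qquad \kappa_i=-\lambda_i'(0)/\lambda_i,\qquad \omega_i=(\tau_i\lambda_i)^{-1},\qquad \mu_+=1+\sqrt m .
$$
Finally, define
$$
D_i=\frac{(\kappa_i-1)\omega_i}{\tau_i}+\frac{\omega_{i'}}{\tau_{i'}},\qquad D(v)=D_1v^++D_2v^-,\qquad \sigma^2=4\sum_{i=1}^2\frac{\omega_i^2}{\tau_i}. \tag{2.4}
$$

## 3 Theoretical Properties

**Assumption 1.** The four processes in (2.1) are independent, centered and Gaussian. Each $\varepsilon_t^{(i)}$ is i.i.d. Each $f_t^{(i)}$ is a stationary VAR process with nonsingular innovation covariance. The laws of the factors and the matrix $L_1^{(1)\top}L_1^{(2)}$ do not depend on $T$.

**Assumption 2.** For $i=1,2$, the matrix $\Gamma_i$ has rank $r_i$, and $\lambda_i$ is a simple eigenvalue.

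**Assumption 3.** The matrices $\Theta_1,\Theta_2$ are nonzero, and $\operatorname{rank}\Gamma_1(\beta)>\max(r_1,r_2)$ for all $0<\beta<1$.

**Assumption 4.** For some fixed $\epsilon_0>0$, we have $T^{\epsilon_0}\le p\le T^{1-\epsilon_0}$.

Under Assumption 1, the quantities in Section 2.3 do not depend on $p$. Assumption 3 says that mixing the regimes raises the rank. It holds whenever the two loading spaces intersect trivially, since $\Gamma_1$ and $\Gamma_2$ then have independent column spaces and independent row spaces.

Separation of the loading spaces alone would not suffice. Take $m=1$, orthonormal vectors $l_0,l_1,l_2$, and $\Gamma_i=\frac12l_0l_i^\top+\frac13l_il_0^\top$. The loading planes differ, but every mixture has rank two, so the population criterion vanishes identically.

Let $W$ be a standard two-sided Brownian motion, and let $\chi_1,\chi_2$ be standard Gaussian vectors, all independent. Put $\psi_i(u)=\chi_i^\top F_i(u)^{-1}\chi_i$ for $u<b_i$.

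**Theorem 1.** *Under Assumptions 1–4, if $(p^3/T)^{1/2}\to\rho\in[0,\infty)$, then*
$$
\frac{\hat k-k_0}{\sqrt{pT}}\Rightarrow u_\rho^*=\mathop{\arg\min}_{-b_2<u<b_1}\big\{\omega_1\psi_1(u)+\omega_2\psi_2(-u)+\mu_+D(\rho u)+\sigma W(\rho u)\big\}.
$$
*The minimizer is almost surely unique. The probability that $u_\rho^*=0$ is $1/4$ if $\rho=0$, and zero if $\rho>0$.*

**Remark 1.** When $\Theta_1$ and $\Theta_2$ have rank one, $u_0^*$ is explicit. Up to an additive constant,
$$
\psi_i(tb_i)=\frac{X_i^2+2tX_iY_i+Y_i^2}{1-t^2},\qquad 0\le t<1,
$$
with independent $X_i\sim N(0,1)$ and $Y_i\sim N(0,m^{-1/2})$. If $X_iY_i\ge0$, the minimum is at $t=0$. Otherwise it is at $t=\min(|X_i/Y_i|,|Y_i/X_i|)$, and the objective falls by $\omega_i\min(X_i^2,Y_i^2)$. The side with the larger fall determines $u_0^*$.

**Theorem 2.** *Under Assumptions 1–4, if $p^3/T\to\infty$ and $D_1,D_2>0$, then*
$$
\frac pT(\hat k-k_0)\Rightarrow\mathop{\arg\min}_{v\in\mathbb R}\big\{\mu_+D(v)+\sigma W(v)\big\}.
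$$

This continuous law is familiar from the theory of shrinking breaks (Bai, 1997). Here the break has fixed size, and the Brownian motion comes entirely from coordinates that do not change.

**Theorem 3.** *Under Assumptions 1–4, at most one of $D_1,D_2$ is negative. If $p^3/T\to\infty$, then in probability*
$$
\frac{\hat k-k_0}{\sqrt{pT}}\to\begin{cases}b_1,&\text{if }D_1<0,\\ -b_2,&\text{if }D_2<0.\end{cases}
$$

**Remark 2.** If $D_1,D_2>0$, the error has exact order $\min(\sqrt{pT},T/p)$, which peaks at $p\asymp T^{1/3}$. Take any such panel of dimension at most $T^{1-\epsilon}$, possibly fixed. Append simulated independent $N(0,1)$ series until the dimension is $\lfloor T^{1-\epsilon}\rfloor$. Theorem 2 applies to the enlarged panel and gives $\hat k-k_0=O_p(T^\epsilon)$.

**Remark 3.** The mechanism is as follows. Between the two thresholds, the numerator in (2.2) stays near the noise edge $\mu_+^2p/|\mathcal I_i(k)|$. The denominator responds linearly to contamination and puts a kink at $k_0$. More noise coordinates make the numerator relatively more stable, which exposes the kink. The one-sided slopes are proportional to $D_1$ and $D_2$. If one of them is negative, the criterion keeps falling until the new correlation emerges. Jia et al. (2026) introduce the denominator as a scale correction, but in Theorem 2 it is what locates the break.

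## 4 A One-Factor Example

Let $m=r_1=r_2=1$, and let both factors be AR(1) with coefficient $\phi\ne0$. Suppose that the standardized loading vector turns by an angle $\vartheta\in(0,\pi/2]$. Then $\Gamma_i=\phi\,l_il_i^\top$ for unit vectors with $l_1^\top l_2=\cos\vartheta$, and
$$
\lambda_i=\phi^2,\qquad \kappa_i=2\sin^2\vartheta,\qquad b_i=\frac{\sqrt{\tau_i}}{|\phi|\sin^2\vartheta},\qquad D_i=\frac1{\phi^2}\Big(\frac1{\tau_{i'}^2}-\frac{\cos2\vartheta}{\tau_i^2}\Big).
$$
For $p\gg T^{1/3}$, the error has order $T/p$ when
$$
\cos2\vartheta<\min(\tau_1/\tau_2,\ \tau_2/\tau_1)^2 .
$$
Under the reverse strict inequality, the estimator moves into the longer regime. For instance, let $\tau_1=1/3$ and $p\asymp T^{3/4}$. A rotation by $45^\circ$ is dated with an error of order $T^{1/4}$. A rotation by $30^\circ$ is dated late by $(4+o_p(1))\sqrt{pT/3}/|\phi|$, which has order $T^{7/8}$.

## 5 Conclusion

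The canonical-correlation change-point estimator changes behavior at $p\asymp T^{1/3}$. Below this dimension, noise coordinates increase its error. Above it, they either reduce the error or drive the estimator to a spectral threshold, according to the sign of $\min(D_1,D_2)$.

The results describe this estimator and make no claim that it is optimal. The proofs require Gaussian data and the common covariance of model (2.1), so they do not cover the simulation design of Jia et al. (2026), where the covariance also changes. The boundary case $\min(D_1,D_2)=0$ with $p\gg T^{1/3}$, the proportional regime and the Frobenius-norm criterion remain open.

## Appendix: Mathematical Proofs

Canonical correlations are invariant under linear maps, so we take $y_t=(z_t^\top,e_t^\top)^\top$. The $e_t$ are i.i.d. standard Gaussian and independent of $z$. Put
$$
\eta=\sqrt{p/T},\quad p'=p-q,\quad N=(m+1)p',\quad u_k=\frac{k-k_0}{\sqrt{pT}},\quad v_k=\frac{p(k-k_0)}T .
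$$
Positive constants $c,C$ may change from line to line. By Assumption 4, both $\eta$ and $1/p$ are $O(T^{-c})$.

An event holds *with high probability* (w.h.p.) if its complement has probability $O(T^{-C})$ for every $C$. We write $X\prec Y$ or $X=O_\prec(Y)$ if $\|X\|\le T^\epsilon Y$ w.h.p. for every $\epsilon>0$. A union bound makes all such statements below uniform in $k$.

We use two standard inequalities. For $x\ge1$, each holds with probability at least $1-2e^{-x}$.

- **(HW)** If $g$ is centered Gaussian with covariance of bounded norm, then $|g^\top Rg-\mathbb Eg^\top Rg|\le C(\sqrt x\|R\|_F+x\|R\|)$ (Rudelson and Vershynin, 2013).
- **(KL)** If $g_1,\dots,g_h$ are i.i.d. $N(0,R)$ and $\theta=\operatorname{tr}R+x\|R\|$, then $\|\sum_t(g_tg_t^\top-R)\|\le C(\sqrt{h\|R\|\theta}+\theta)$ (Koltchinskii and Lounici, 2017).

**Lemma 1.** *With high probability, for all intervals $\mathcal I$ and all lags $l$,*
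$$
\Big\|\sum_{t\in\mathcal I}(y_ty_{t+l}^\top-\mathbb Ey_ty_{t+l}^\top)\Big\|\le C\big(\sqrt{p|\mathcal I|}+p\big),\qquad \Big\|\sum_{t\in\mathcal I}y_t\Big\|^2\le Cp|\mathcal I|. \tag{A.1}
$$
*Moreover, $|u_{\hat k}|\le K$ w.h.p. for some constant $K>1+\max(b_1,b_2)$.*

**Proof.** The covariance matrix of the whole sample has bounded norm. Apply (HW) with $x=Cp$, using $1/4$-nets of the unit sphere for the matrix bound. Since $p\gg\log T$, a union bound gives (A.1).

It follows that all sample canonical correlations are within $C\eta$ of those of the corresponding population mixture. For segment $i$, the $(r_i+1)$-th population correlation is $\beta\|\Theta_i\|+O(\beta^2)$ as $\beta\to0$, and it is positive on $(0,1)$. Trimming keeps $\beta$ away from one, so this correlation is at least $c\beta$. Therefore
$$
\hat G(k_0)\le C\eta^2,\qquad \hat G(k)^{1/2}\ge c|k-k_0|/T-C\eta ,
$$
which proves the last claim. ∎

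From now on $k$ lies in the window $\mathcal K=\{k:|u_k|\le K\}$. Lemmas 2–6 concern one segment $i$, and we often drop its index. Put $n=\tau_iT$ and $n_k=|\mathcal I(k)|=n(1+O(\eta))$.

Let $\zeta_t=(y_t^\top,y_{t,m}^\top)^\top$, and let $S_k$ be its centered scatter matrix over $\mathcal I(k)$. Each such vector has a *present* part and a *past* part. Let $J=\operatorname{Diag}[I,-I]$ in this partition, and write $S^d=(S+JSJ)/2$ and $S^o=(S-JSJ)/2$. Define
$$
Q_k(s)=\frac sn S_k^d-\frac1{\sqrt{pn}}S_k^o .
$$
For $s>0$, the number of negative eigenvalues of $Q_k(s)$ equals the number of sample canonical correlations above $s\sqrt{p/n}$.

Superscripts $e$ and $z$ select the corresponding coordinates. Put $\hat\mu(k)=\{n\hat\lambda_{r+1}(k)/p\}^{1/2}$. Let $\mu(k)$ be the largest root of $\det Q_k^{ee}(s)=0$, that is, the rescaled top canonical correlation of $e$ alone.

A *block* $\mathcal B$ is a deterministic set of consecutive dates in $\mathcal K$. It is *short* if $|\mathcal B|=O(T/p)$. Let $k_*$ be the date in $\mathcal B$ with the smallest segment, and put
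$$
\mathcal T=\{t-j:t\in\mathcal I(k_*),\ 0\le j\le m\}.
$$
Let $S_*$ be the centered scatter matrix of $\zeta_t^e$, $t\in\mathcal T$, with lags read cyclically in $\mathcal T$. Define $Q_*(s)$ from $S_*$ as above. The canonical vectors give a basis $w_1,\dots,w_N$ with
$$
w_j^\top Q_*(s)w_l=(s-\nu_j)1\{j=l\},\qquad \nu_1\ge\dots\ge\nu_N .
$$
The $\nu_j$ consist of $p'$ rescaled correlations, their negatives, and $(m-1)p'$ additional zeros.

By (A.1), this basis has Gram matrix $I+O(\eta)$ w.h.p. The vectors for the additional zeros have no present part. For the other vectors, both parts have squared length $1/2+O(\eta)$. Put $d_j=p(\nu_1-\nu_j)$.

**Lemma 2.** *There are $c_0,c>0$ such that $\delta=T^{-c_0}\ge T^c(\sqrt\eta+1/p)$ and the following hold for every block.*

*(a) With high probability, $\nu_1=\mu_++O(T^{-c})$ and $\sum_j(d_j+p\delta)^{-1}=\mu_++O(T^{-c})$.*

*(b) $\sum_j(d_j+1)^{-1}\prec1$.*

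*(c) With probability $1-O(T^{-c})$, we have $d_2\ge T^c$ and $\sum_{j\ge2}d_j^{-1}=\mu_++O(T^{-c})$.*

**Proof.** *Step 1: replacing the shift.* The cyclic shift $P$ acts on the centered vectors in $\mathbb R^{\mathcal T}$, a space of dimension $n_*=|\mathcal T|-1$. Its eigenvalues there are the nontrivial $|\mathcal T|$-th roots of unity. The canonical correlations are the cosines of the principal angles between $\mathcal M(U)$ and $\mathcal M(PU,\dots,P^mU)$, where $U$ is a uniform orthonormal $n_*\times p'$ frame.

Let $O$ be independent of $U$ and Haar distributed among orthogonal matrices with $\det O=\det P$. Its ordered eigenangles satisfy $\theta_j-2\pi j/n_*\prec1/T$ (Meckes and Meckes, 2013, Lemma 10 and Section 5). It almost surely has the same real eigenvalues as $P$. Hence an orthogonal conjugate of $O$ lies within $O_\prec(1/T)$ of $P$. Only the conjugacy class matters, because $U$ is uniform.

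By (A.1), the Gram matrix of $(U,PU,\dots,P^mU)$ is $I+O(\eta)$. So the replacement changes each correlation by $O_\prec(1/T)$, and each $d_j$ by $O_\prec(\eta)$. It suffices to prove the lemma for $O$.

*Step 2: the exact law.* Put $\mathcal V_j=\mathcal M(U,\dots,O^jU)$ and $\mathcal V_{-1}=\{0\}$. Since $O^{-1}$ has the law of $O$, we may study the angles between $\mathcal M(O^mU)$ and $\mathcal V_{m-1}$. Let $U_j$ be the projection of $O^jU$ onto $\mathcal V_{j-1}^\perp$. Because $O\mathcal V_{j-1}\subset\mathcal V_j$, the matrix $U_{j+1}$ is the projection of $OU_j$ onto $\mathcal V_j^\perp$.

Given $U,\dots,O^jU$, the matrix $OU_j$ is a uniformly rotated copy of $U_j$ in $(O\mathcal V_{j-1})^\perp$. This space has dimension $n_*-jp'$ and contains $\mathcal V_j^\perp$ with codimension $p'$. Thus the matrices $U_j^\top U_j$ form the same Markov chain as the Gram matrices of $U$ with its first $jp'$ rows deleted.

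The cosines therefore have the law of the singular values of the first $mp'$ rows of $U$. This is the null law of canonical correlations for independent samples. Their squares $x_j$ have density proportional to
$$
\prod_jx_j^{((m-1)p'-1)/2}(1-x_j)^{(n_*-N-1)/2}\prod_{j<l}|x_j-x_l|
$$
(Muirhead, 1982, Section 11.3). As a function of $\nu_1>\nu_2$, the density $f$ of $(\nu_1,\dots,\nu_{p'})$ is thus proportional to
$$
(1-p\nu_1^2/n)^{(n_*-N-1)/2}\prod_{j=2}^{N-1}(\nu_1-\nu_j). \tag{A.2}
$$

*Step 3: part (a).* Write $U=G_0(G_0^\top G_0)^{-1/2}$ with $G_0$ standard Gaussian. With high probability, $\nu_1,\dots,\nu_{p'}$ are within $O(\eta)$ of the singular values of an $mp'\times p'$ standard Gaussian matrix divided by $\sqrt p$. The largest of these is at most $\mu_++O_\prec(p^{-1/2})$.

The expected distribution of their squares is within $O(p^{-c})$ of the Marchenko–Pastur law in Kolmogorov distance (Bai and Silverstein, 2010, Chapter 8). The same holds for the empirical distribution w.h.p., by the bounded differences inequality: changing one row moves it by at most $1/p'$.

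Hence, for some $c_1>0$, we have $\nu_1=\mu_++O(T^{-c_1})$. At $s=\nu_1+\delta$ with $c_0<c_1/2$,
$$
\frac1p\sum_j\frac1{s-\nu_j}=s-\frac1s\sqrt{(s^2-\mu_+^2)\{s^2-(\sqrt m-1)^2\}}+O(T^{-c_1}\delta^{-2}).
$$
The main term is $\mu_++O(\sqrt\delta)$. A sufficiently small $c_0$ gives (a) and the stated bound on $\delta$.

*Step 4: parts (b) and (c).* Define
$$
Z=\sum_{j\ge2}\big\{\log(1+1/d_j)-(d_j+p\delta)^{-1}\big\}.
$$
Every summand is nonnegative, because $\log(1+1/d)\ge1/(d+1)$. The ratio $f(\nu_1+1/p,\nu_2,\dots)/f(\nu_1,\nu_2,\dots)$ has expectation at most one. On the event $\mathcal A$ of part (a), formula (A.2) shows that its logarithm is
$$
\sum_{j\ge2}\log(1+1/d_j)-\mu_++O(T^{-c})=Z+O(T^{-c}).
$$
Thus $\mathbb E[(e^Z-1)1_{\mathcal A}]=O(T^{-c})$. Markov's inequality gives $Z\prec1$, which implies (b).

It also gives $Z\le T^{-c/2}$ with probability $1-O(T^{-c/2})$. On that event, $\log(1+1/d_2)\le Z+1/(p\delta)$ is polynomially small. Finally,
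$$
\sum_{j\ge2}d_j^{-1}=\{1+O(1/d_2)\}\sum_{j\ge2}\log(1+1/d_j),
$$
which proves (c). ∎

Call a positive semidefinite matrix $R$ *regular* if $\|R\|=O(pT^{-c})$ and its present and past diagonal blocks have traces
$$
p\{1+O(T^{-c})\}\qquad\text{and}\qquad p\{\sqrt m+O(T^{-c})\}.
$$
In the sums of Lemma 2(a) and (c), the additional zeros contribute $\sqrt m-1+O(T^{-c})$. The remaining mass, $2+O(T^{-c})$, is shared equally between the two parts. Consequently $Q_*(\nu_1+\delta)^{-1}$ is regular w.h.p., and
$$
R_0=\sum_{j\ge2}\frac{w_jw_j^\top}{\nu_1-\nu_j}
$$
is regular w.h.p. on the event in (c).

Let $a$ and $a'$ be the unit vectors along the present and past parts of $w_1$. For $k\in\mathcal B$, let $\mathcal J_k$ be the set of $t\in\mathcal I(k)$ such that $[t-m,t]$ misses $\mathcal T$. Its size is $h=|k-k_*|+O(1)$. Put
$$
\alpha_t=a^\top e_t,\qquad \alpha_t'=a'^\top e_{t,m},\qquad M_k=\frac1{\sqrt{pn}}\sum_{t\in\mathcal J_k}\alpha_t\alpha_t' .
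$$

**Lemma 3.** *Let $\mathcal B$ be a short block.*

*(a) For $k\in\mathcal B$, we have $\mu(k)-\nu_1\prec1/p$ and $M_k\prec1/p$.*

*(b) Fix $x>0$. With probability $1-O(T^{-c})$, for all $k\in\mathcal B$,*
$$
\mu(k)=\nu_1-\frac{\mu_+|k-k_*|}{2n}+M_k+O(T^{-c}/p), \tag{A.3}
$$
$$
Q_k^{ee}\Big(\mu(k)+\frac x{2p}\Big)^{-1}=\frac{2p}x\tilde w_k\tilde w_k^\top+R_k, \tag{A.4}
$$
*where $\tilde w_k=w_1+O(T^{-c})$ and $R_k$ is regular.*

**Proof.** *Step 1: boundary terms.* We can write
$$
S_k^{ee}=S_*+hI+X,\qquad X=\sum_{t\in\mathcal J_k}(\zeta_t^e\zeta_t^{e\top}-I)+\sum_\phi\pm\phi\phi^\top .
$$
There are boundedly many vectors $\phi$. They are the wrapped observations, the observations straddling an end of $\mathcal T$, and the two normalized sample sums.

We claim that $g^\top\phi\prec1$ for every unit vector $g$ determined by $S_*$. Data outside $\mathcal T$ and the mean $\bar e$ over $\mathcal T$ are independent of $S_*$. It therefore suffices to bound $g^\top(e_t-\bar e)$ for $t\in\mathcal T$, now with $g\in\mathbb R^{p'}$.

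Let $E$ be the centered data matrix on $\mathcal T$, and let $\Pi_j$ project onto the real Fourier subspace of frequency $j$. Replacing $E$ by $\sum_j\pm\Pi_jE$, with independent random signs, preserves both its law and $S_*$. Also
$$
\sum_j(\Pi_jEg)_t^2\le2\|Eg\|^2/|\mathcal T|\le C\quad\text{w.h.p.}
$$
Hoeffding's inequality proves the claim.

*Step 2: perturbation bounds.* For bounded $s$, write
$$
Q:=Q_k^{ee}(s)=Q_*(s)+\frac{sh}nI+\Delta,\qquad \Delta=\frac snX^d-\frac1{\sqrt{pn}}X^o .
$$
The bounds below hold for all bounded $s$ at once, since $\Delta$ is affine in $s$.

Let $R\succeq0$ be determined by $S_*$, with $\operatorname{tr}R\prec p$. Expanding in its eigenvectors gives $\phi^\top R\phi\prec p$. Split $\mathcal J_k$ into residue classes modulo $m+1$ and apply (KL) to each. Doing this for both $R$ and $JRJ$, and using $h=O(T/p)$, we get
$$
\|R^{1/2}\Delta R^{1/2}\|\prec\sqrt{\|R\|/p}+\eta. \tag{A.5}
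$$

Let $\xi$ have present part $\sum_{t\in\mathcal J_k}e_t\alpha_t'$ and past part $\sum_{t\in\mathcal J_k}e_{t,m}\alpha_t$. By (HW), a bilinear form of the first sum in $X$, at unit vectors determined by $S_*$, is $O_\prec(\sqrt h)$. Hence $M_k\prec1/p$, and for every such unit vector $g$,
$$
g^\top\Big(\Delta w_1+\frac\xi{\sqrt{2pn}}\Big)\prec\frac{\sqrt h}n+\frac{1+\eta\sqrt h}{\sqrt{pn}}=O(\eta/p). \tag{A.6}
$$
In particular,
$$
w_1^\top Qw_1=s-\nu_1+sh/n-M_k+O_\prec(\eta/p). \tag{A.7}
$$

For small $\epsilon>0$, (A.7) is negative at $s=\nu_1-T^\epsilon/p$. At $s=\nu_1+T^\epsilon/p$, Lemma 2(b) allows $R=Q_*(s)^{-1}$ in (A.5), and so $Q$ is positive definite. This proves (a).

*Step 3: the second-order term.* Work on the event in Lemma 2(c). Let $\mathcal U\subset\mathbb R^{p'}$ be spanned by $a$ and the $m$ lag components of $a'$. Form $\tilde\xi$ from $\xi$ by replacing the $\mathcal U$-component of each $e_t$ with an independent copy, while keeping $\alpha_t$ and $\alpha_t'$ unchanged. The difference has boundedly many coordinates, each a centered Gaussian quadratic form. So (HW) gives $\xi-\tilde\xi\prec\sqrt h$.

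Given $S_*$ and all $\alpha_t,\alpha_t'$, the vector $\tilde\xi$ is centered Gaussian with covariance $C_0\otimes I_{p'}$. The diagonal entries of $C_0$ are $\sum\alpha_t'^2$ and $\sum\alpha_t^2$. The other entries are sums of $\alpha_t\alpha_{t+j}$ or $\alpha_t'\alpha_{t+j}$ with $j\ge1$. Thus $C_0=hI+O_\prec(\sqrt h)$.

Since $\|R_0\|_F^2\le\|R_0\|\operatorname{tr}R_0=O(p^2T^{-c})$, inequality (HW) yields $\tilde\xi^\top R_0\tilde\xi=\mu_+hp+O(T^{1-c})$. The same holds for $\xi$, because $\|R_0\|=O(pT^{-c})$. Applying (A.6) to the eigenvectors of $R_0$, we conclude that
$$
\|R_0^{1/2}\Delta w_1\|^2=\frac{\mu_+h}{2n}+O(T^{-c}/p). \tag{A.8}
$$

*Step 4: inversion.* Let $|s-\nu_1|\le T^{c/2}/p$, with $c$ from Lemma 2(c). Put $W_\perp=(w_2,\dots,w_N)$. By (A.5), $W_\perp^\top QW_\perp$ lies between $\{1\pm O(T^{-c'})\}\operatorname{diag}(\nu_1-\nu_j)$ in the semidefinite order, for some $c'>0$. Hence
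$$
R=W_\perp(W_\perp^\top QW_\perp)^{-1}W_\perp^\top
$$
lies between $\{1\pm O(T^{-c'})\}R_0$, and is regular.

We have $RQ_*(s)w_1=0$ and $(h/n)^2\|R\|=O(T^{-c}/p)$. By (A.7) and (A.8), the Schur complement is
$$
\varphi(s):=w_1^\top Qw_1-w_1^\top QRQw_1=s-\nu_1+\frac{\mu_+h}{2n}-M_k+O(T^{-c}/p).
$$
By (a), $\mu(k)$ lies in the allowed range of $s$. So $\varphi(\mu(k))=0$, which is (A.3). Block inversion gives
$$
Q^{-1}=\varphi(s)^{-1}(w_1-RQw_1)(w_1-RQw_1)^\top+R .
$$
Here $\|RQw_1\|^2\le\|R\|\,w_1^\top QRQw_1=O(T^{-c})$. This proves (A.4). ∎

**Lemma 4.** *For every $\epsilon>0$,*
$$
\lim_{L\to\infty}\limsup_{T\to\infty}\mathbb P\Big\{\max_{k\in\mathcal K,\,|v_k|\ge L}\frac p{|v_k|}\Big|\mu(k)-\mu(k_0)+\frac{\mu_+(n_k-n_{k_0})}{2n}\Big|>\epsilon\Big\}=0 .
$$

**Proof.** Starting at $k_0$, cover either side of $\mathcal K$ by blocks of length $\lceil T/p\rceil$ that share endpoints. Let $\mathcal E_l$ be $p$ times the largest absolute remainder in (A.3) on the $l$-th block. By Lemma 3, $\mathcal E_l\prec1$, and $\mathcal E_l=O(T^{-c})$ with probability $1-O(T^{-c})$. Its second moment is polynomially bounded. Hence $\mathbb E\mathcal E_l=O(T^{-c})$ uniformly in $l$, and
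$$
\mathbb E\max_j\frac1j\sum_{l\le j}\mathcal E_l\le\sum_l\frac{\mathbb E\mathcal E_l}l=O(T^{-c}\log T).
$$

After telescoping (A.3), it remains to bound partial sums of $\sqrt{p/n}\,\alpha_t\alpha_t'$, where each block uses its own $a,a'$. Within a residue class modulo $m+1$, these terms are martingale differences in the direction in which the segment grows. By Doob's inequality, the largest sum over a subinterval of the first $j$ blocks has second moment at most $Cj$. Chebyshev's inequality, summed over dyadic $j\ge L/2$, gives a probability of at most $C/(\epsilon^2L)$. ∎

Now define $\Psi(k)=p\{\hat\mu(k)^2-\mu(k)^2\}/\mu_+$. We state the next lemma for segment 1. For segment 2, exchange the regimes and replace $u_k$ by $-u_k$.

**Lemma 5.** *Fix $\epsilon>0$.*

*(a) With high probability, $\mu(k)=\mu_++o(1)$ and $\Psi(k)\ge-o(1)$, uniformly on $\mathcal K$.*

*(b) With high probability, $\Psi(k)\ge p\delta$ for all $k\in\mathcal K$ with $u_k\ge b_1+\epsilon$.*

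*(c) For a short block $\mathcal B$, there is a vector $\chi$, determined by $e$ and the regime-1 values of $z$, whose conditional law given $e$ is $N(0,I+o_p(1))$. Uniformly over $k\in\mathcal B$ with $u_k\le b_1-\epsilon$,*
$$
\Psi(k)=\chi^\top F_1(u_k)^{-1}\chi+o_p(1).
$$
*Moreover, for every $x>0$,*
$$
\lim_{\epsilon\downarrow0}\limsup_{T\to\infty}\mathbb P\{\Psi(k)<x\text{ for some }k\in\mathcal B\text{ with }u_k\ge b_1-\epsilon\}=0 .
$$

**Proof.** *Step 1: the factor blocks.* Let $V_i=\operatorname{Cov}(\zeta_t^z)$ in regime $i$. By (HW), for bounded $s$ and w.h.p.,
$$
Q_k^{zz}(s)=sV_1^d-\theta_kV_1^o-u_k^+\tau_1^{-1/2}V_2^o+O(T^{-c}), \tag{A.9}
$$
where $\theta_k\asymp1/\eta$ is a deterministic scalar. The matrix $V_1^o$ has $r$ positive and $r$ negative eigenvalues. Its kernel is spanned by the columns of $H=\operatorname{Diag}[A_1,B_1]$, and $H^\top V_1^dH=I$.

Condition on $e$, assuming that its part of (A.1) holds, and allow $s$ to depend on $e$. The matrix $\Xi=-\sqrt p\,Q_k^{ez}(s)$ is then centered Gaussian, and the covariance of its entries has bounded norm. Write $\Xi H=Y+Y'$, where
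$$
Y=\frac1{\sqrt n}\sum_t\begin{pmatrix}0&e_tz_{t,m}^\top B_1\\ e_{t,m}z_t^\top A_1&0\end{pmatrix}
$$
and the sum runs over all $t$ with $[t-m,t]$ inside regime 1. The remainder $Y'$ collects $O(\sqrt{pT})$ observations, the centering, and the contribution of $S_k^d$. By (A.1), its conditional covariance has norm $O(\eta)$.

The vector $A_1^\top z_t$ is a standard Gaussian function of $\varepsilon_t^{(1)}$, and is independent of $z$ at all other times. Also $\operatorname{Cov}(B_1^\top z_{t,m})=I$. It follows that the entries in the two nonzero blocks of $Y$ have unconditional covariance $I+O(1/n)$. By (A.1) and summability of the autocovariances of $z$, their conditional covariance is $I+O(\eta)$. So for every regular $R$ determined by $e$, (HW) gives, w.h.p.,
$$
p^{-1}H^\top\Xi^\top R\,\Xi H=\operatorname{Diag}[\sqrt m\,I,\ I]+O(T^{-c}). \tag{A.10}
$$

*Step 2: reduction to fixed dimension.* Suppose that $Q_k^{ee}(s)$ is positive definite and that its inverse has trace $O(p)$. Then $p^{-1}\Xi^\top Q_k^{ee}(s)^{-1}\Xi\prec1$. Take the Schur complement of the $e$-block, and then of the block on the range of $V_1^o$. By (A.9), the latter block has $r$ eigenvalues of each sign, and its inverse has norm $O(\eta)$. Since inertia is additive, $\hat\mu(k)>s$ exactly when the remaining matrix
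$$
H^\top Q_k^{zz}(s)H-p^{-1}H^\top\Xi^\top Q_k^{ee}(s)^{-1}\Xi H+O_\prec(\eta) \tag{A.11}
$$
has a negative eigenvalue.

*Step 3: parts (a) and (b).* Take the whole window as the block. By (A.1), $Q_k^{ee}(s)=Q_*(s)+O(\sqrt\eta)$. Hence $\mu(k)=\nu_1+O(\sqrt\eta)=\mu_++o(1)$, and $Q_k^{ee}(\nu_1+\delta)^{-1}$ is regular.

At $s=\nu_1+\delta$, equations (A.9) and (A.10) show that (A.11) equals $F_1(u_k)+o(1)$. This has a negative eigenvalue when $u_k\ge b_1+\epsilon$. So $\hat\mu(k)>\nu_1+\delta$, which proves (b).

For the lower bound in (a), take $s=\mu(k)-\sqrt\eta/p$. Restrict $Q_k(s)$ to the span of a unit null vector of $Q_k^{ee}(\mu(k))$ and the positive eigenspace of $V_1^o$. The two diagonal blocks are at most $-\sqrt\eta/(2p)$ and $-(c/\eta)I$. The off-diagonal block is $O_\prec(p^{-1/2})$. The restriction is therefore negative definite, and it has dimension $r+1$. Thus $\hat\mu(k)>s$.

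*Step 4: part (c).* Put $\chi=\sqrt2\,Y^\top w_1$, with $w_1$ from the block $\mathcal B$. It has the stated conditional law. Fix $x>0$ and take $s=\mu(k)+x/(2p)$. In (A.4), the vector $\tilde w_k$ is determined by $e$. Gaussian tails therefore give $\sqrt2H^\top\Xi^\top\tilde w_k=\chi+O_\prec(T^{-c})$. So, uniformly on $\mathcal B$, the matrix (A.11) equals
$$
F_1(u_k)-\chi\chi^\top/x+o_p(1). \tag{A.12}
$$

For $u_k\le b_1-\epsilon$, multiply on both sides by $F_1(u_k)^{-1/2}$. The smallest eigenvalue becomes $1-\chi^\top F_1(u_k)^{-1}\chi/x+o_p(1)$. Apply this on arbitrarily fine and long finite grids of $x$, and use (a) near zero. We obtain
$$
2p\{\hat\mu(k)-\mu(k)\}=\chi^\top F_1(u_k)^{-1}\chi+o_p(1)
$$
uniformly, which is the first claim.

Finally, let $g$ be a unit null vector of $F_1(b_1)$. For small $\epsilon$ and $u\ge b_1-\epsilon$,
$$
g^\top F_1(u)g=(1-u/b_1)\,g^\top F_1(0)g\le C\epsilon .
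$$
Thus (A.12) is negative in the direction $g$ whenever $(g^\top\chi)^2>2C\epsilon x$, up to an event of vanishing probability. Since $x$ is arbitrary, this proves the second claim. ∎

**Lemma 6.** *Uniformly on $\mathcal K$, we have $\hat\lambda_1^{(i)}(k)=\lambda_i+O(\eta)$ w.h.p., and*
$$
\log\frac{\hat\lambda_1^{(i)}(k)}{\hat\lambda_1^{(i)}(k_0)}=-\frac{\kappa_i(n_k-n_{k_0})^+}n+O_\prec\Big(\frac{\eta(1+|v_k|)}p\Big).
$$

**Proof.** Let $\varrho_k=\{\hat\lambda_1^{(i)}(k)\}^{1/2}$. Choose $g_k$ with $S_k^og_k=\varrho_kS_k^dg_k$ and $g_k^\top S_k^dg_k=n$. Let $(\varrho,g)$ be the population pair, for which $g^e=0$. By (A.1) and Assumption 2, $\varrho_k=\varrho+O(\eta)$ and, with a suitable sign, $g_k=g+O(\eta)$.

Let $k'$ be the neighbor of $k$ whose segment has one more observation, at time $t$. Then $S_{k'}-S_k=\phi\phi^\top$, where $\phi=\{n_k/(n_k+1)\}^{1/2}(\zeta_t-\bar\zeta_k)$ and $\bar\zeta_k$ is the segment mean. The eigenvector equation gives
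$$
\phi^{e\top}g_k^e=-\phi^{e\top}\{(xS_k^d-S_k^o)^{ee}\}^{-1}(xS_k^d-S_k^o)^{ez}g_k^z\qquad\text{at }x=\varrho_k .
$$
For deterministic $x$ near $\varrho$, the row vector multiplying $g_k^z$ is centered Gaussian given $e$, with variance $O(p/T)$. A net in $x$ of polynomial size shows that $\phi^{e\top}g_k^e\prec\eta$.

Hence $\phi^\top g_k=\zeta_t^\top g+O_\prec(\eta)$. The same holds with $g_{k'}$ in place of $g_k$, and with $J\phi,J\zeta_t$ in place of $\phi,\zeta_t$. Subtracting the two eigenvector equations gives
$$
(\varrho_{k'}-\varrho_k)\,g_{k'}^\top S_k^dg_k=g_{k'}^\top\{(\phi\phi^\top)^o-\varrho_{k'}(\phi\phi^\top)^d\}g_k .
$$
Therefore
$$
n(\varrho_{k'}-\varrho_k)=g^\top\{(\zeta_t\zeta_t^\top)^o-\varrho(\zeta_t\zeta_t^\top)^d\}g+O_\prec(\eta).
$$

The main term has mean zero in regime $i$. In the other regime its mean is $g^{z\top}(V_{i'}^o-\varrho V_{i'}^d)g^z$. By first-order perturbation, this is the derivative of $\lambda_i(\beta)^{1/2}$ at zero, namely $-\kappa_i\varrho/2$.

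Now sum between $k_0$ and $k$. By (HW), the fluctuations and the $m$ straddling terms contribute $O_\prec(|k-k_0|^{1/2})$. Since $|k-k_0|^{1/2}/T=\eta|v_k|^{1/2}/p$, taking logarithms proves the lemma. ∎

**Decomposition of the criterion.** Restore the segment indices. By the definition of $\Psi_i$ and Lemma 6, uniformly on $\mathcal K$,
$$
\frac{T\hat G(k)}{\mu_+}=\sum_{i=1}^2\{\omega_i+o_p(1)\}\Psi_i(k)+\Lambda(k),\qquad \Lambda(k)=\sum_{i=1}^2\frac{p\,\mu_i(k)^2}{\mu_+\tau_i\hat\lambda_1^{(i)}(k)}. \tag{A.13}
$$
On the short block $\{k\in\mathcal K:|v_k|\le L\}$, equation (A.3) and Lemma 6 give, uniformly,
$$
\Lambda(k)-\Lambda(k_0)=\mu_+D(v_k)+2p\sum_{i=1}^2\omega_i\big(M_k^{(i)}-M_{k_0}^{(i)}\big)+o_p(1). \tag{A.14}
$$
Indeed, the numerators contribute the drift $\mu_+(\omega_2/\tau_2-\omega_1/\tau_1)v_k$. The denominators contribute $\mu_+(\kappa_1\omega_1v_k^+/\tau_1+\kappa_2\omega_2v_k^-/\tau_2)$.

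The two intervals $\mathcal T$ for this block are disjoint. By independence and rotational invariance, the corresponding vectors $a$ have inner product $o_p(1)$. Condition on the noise in both intervals. Apart from negligible end terms, the random sum in (A.14) then has stationary $m$-dependent martingale increments. Their variance is $\{\sigma^2+o_p(1)\}p/T$, and their standardized fourth moment is bounded. By the martingale functional central limit theorem, the sum converges to $\sigma W(v)$.

This sum is determined by $e$. The two vectors $\chi$ of Lemma 5(c) are independent given $e$. So the three objects converge jointly to the independent limits $\sigma W,\chi_1,\chi_2$.

Outside the central block, Lemmas 4, 5(a) and 6 give, for every $\epsilon>0$,
$$
\lim_{L\to\infty}\limsup_{T\to\infty}\mathbb P\Big\{\max_{k\in\mathcal K,\,|v_k|\ge L}\frac{|\Lambda(k)-\Lambda(k_0)-\mu_+D(v_k)|}{|v_k|}>\epsilon\Big\}=0. \tag{A.15}
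$$
Below we write $\rho_T=(p^3/T)^{1/2}$, so that $v_k=\rho_Tu_k$.

**Proof of Theorem 1.** Since $\rho_T$ is bounded, $\mathcal K$ is itself a short block. By (A.13), (A.14) and Lemma 5(c), the process $T\hat G(k)/\mu_+-\Lambda(k_0)$ converges weakly to the stated objective, uniformly on compact subsets of $(-b_2,b_1)$.

Also $\Lambda(k)-\Lambda(k_0)=O_p(1)$ uniformly on $\mathcal K$. Lemma 1, Lemma 5(a) and the last claim of Lemma 5(c) then show that $u_{\hat k}$ is tight in this open interval. The limiting objective tends to infinity at both endpoints almost surely. By the argmax theorem (van der Vaart and Wellner, 1996, Theorem 3.2.2), convergence follows once the minimizer is shown to be unique.

Suppose that $\rho>0$. Given $\chi_1,\chi_2$, the objective is a continuous Gaussian process with nondegenerate increments. Its minimizer is therefore unique (Kim and Pollard, 1990, Lemma 2.6). The drift is locally Lipschitz, so the law of the iterated logarithm excludes a minimum at zero.

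Suppose that $\rho=0$. On $[0,b_i)$, the function $\psi_i$ is convex, analytic and nonconstant, so it has a unique minimizer. The gains $\psi_i(0)-\min\psi_i$ are independent. Each is homogeneous of degree two in $\chi_i$, and so has no atom away from zero. The weighted gains thus tie only when both vanish, which proves uniqueness.

Finally, $u_0^*=0$ exactly when both right derivatives $\psi_i'(0+)$ are nonnegative. Each is a nonzero bilinear form in the two independent parts of $\chi_i$. The two events are therefore independent, each with probability $1/2$. ∎

**Proof of Theorem 2.** On $\{|v_k|\le L\}$ we have $u_k\to0$. Lemma 5(c) gives $\Psi_i(k)=\Psi_i(k_0)+o_p(1)$ there, with $\Psi_i(k_0)=O_p(1)$. Hence $T\{\hat G(k)-\hat G(k_0)\}/\mu_+$ converges weakly to $\mu_+D(v)+\sigma W(v)$, uniformly on compact sets.

By Lemma 5(a) and (A.15), with probability arbitrarily close to one for large $L$, the same quantity is at least
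$$
\tfrac12\mu_+\min(D_1,D_2)|v_k|-O_p(1)
$$
for all $k\in\mathcal K$ with $|v_k|\ge L$. Together with Lemma 1, this shows that $v_{\hat k}$ is tight. The limit has a unique minimizer, as before, and the argmax theorem completes the proof. ∎

**Proof of Theorem 3.** The function
$$
\lambda_i(\beta)=\max_{\|a\|=1,\ b}\{2a^\top\Gamma_i(\beta)b-b^\top\Omega_i(\beta)b\}
$$
is convex, and $\lambda_i(1)=\lambda_{i'}$. Hence $\kappa_i-1\ge-\lambda_{i'}/\lambda_i$, which gives
$$
D_i\ge\lambda_{i'}(\omega_{i'}^2-\omega_i^2).
$$
So $D_i<0$ implies $D_{i'}>0$.

Suppose that $D_1<0$. Then $D$ is strictly decreasing on $\mathbb R$. Since $\rho_T\to\infty$, (A.14) and (A.15) give
$$
\{\Lambda(k)-\Lambda(k_0)\}/\rho_T=\mu_+D(u_k)+o_p(1)
$$
uniformly on $\mathcal K$. Consider the rescaled criterion $\{T\hat G(k)/\mu_+-\Lambda(k_0)\}/\rho_T$, and fix a small $\epsilon>0$.

- By Lemma 5(a), it is at least $\mu_+D(u_k)-o_p(1)$ throughout $\mathcal K$.
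- By Lemma 5(b), it diverges uniformly on $\{u_k\ge b_1+\epsilon\}$, because $p\delta/\rho_T=\delta/\eta\to\infty$.
- By Lemma 5(c), it equals $\mu_+D(b_1-\epsilon)+o_p(1)$ at $k=k_0+\lfloor(b_1-\epsilon)\sqrt{pT}\rfloor$.

Thus $b_1-2\epsilon\le u_{\hat k}\le b_1+\epsilon$ with probability tending to one. The case $D_2<0$ is symmetric. ∎
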